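# Optimal cut-generating functions and martingale couplings

Claude

*Autonomous unpublished manuscript*

A cut-generating function (CGF) for a closed set $S$ produces valid inequalities for $\{x\ge 0: Rx\in S\}$, whatever the matrix $R$. We ask which CGF is best when the $n$ columns of $R$ are drawn independently from a centered log-concave density, and a cut is measured by the bound it gives on $\sum_j x_j$. For every $S$ and in every dimension, we determine the best bound up to a factor $1+o(1)$. It is given by an entropy minimization over martingale couplings. The main step is a dimension-free converse to the Chernoff bound for complements of convex sets. With $n^{o(1)}$ rows, one optimal CGF is asymptotically as strong as any $\exp(n^{o(1)})$ CGFs fixed in advance and used together. We also identify optimal formulas. For integer rows with independent entries they come from cross-polytopes, and can beat all the Gomory cuts of the rows by an arbitrarily large factor. For one quadratic constraint and Gaussian columns they come from a log-determinant program.

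*Key words:* cut-generating functions; $S$-free sets; cut selection; log-concave measures; relative entropy

*MSC:* 90C11, 90C26, 52A40, 60E15

---

## 1. Introduction

Let $S\subset\mathbb R^q$ be nonempty and closed, with $0\notin S$. For a matrix $R=[r_1\dots r_n]$, put
$$X(R,S):=\{x\in\mathbb R^n_+ : Rx\in S\}. \tag{1}$$
A function $\rho:\mathbb R^q\to\mathbb R$ is a *cut-generating function* if
$$\sum_{j=1}^n\rho(r_j)x_j\ge 1 \tag{2}$$
holds on $X(R,S)$ for all $n$ and $R$.

Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [9] built the general theory of these functions, which extend the intersection cuts of Balas [3]. They showed that every CGF is dominated by a sublinear one, so all our CGFs are sublinear. A closed convex neighborhood of $0$ is *$S$-free* if its interior misses $S$. A sublinear $\rho$ is a CGF exactly when $V(\rho):=\{\rho\le1\}$ is $S$-free [9, Thms. 2.3, 2.5]. In particular, the gauge of an $S$-free set is a CGF.

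The appeal of a CGF is that it can be chosen before $R$ is known. Minimality, the criterion studied in [9], usually leaves infinitely many candidates. This paper is about choosing among them.

### 1.1 Three selection problems

**Example 1.1 (Integer rows).** Rows of a simplex tableau with integer basic variables give $S=\mathbb Z^q-b$. The minimal CGFs correspond to maximal lattice-free polyhedra. Basu and Sankaranarayanan [6] single out a subfamily that is cheap to evaluate, the generalized cross-polyhedra. They report that selection remains the main obstacle even within this subfamily. □

**Example 1.2 (Complementarity).** A violated complementarity condition gives $T=\{y\in\mathbb R^2_+:y_1y_2=0\}-b$, with $b>0$. Several conditions on disjoint pairs give a product of such sets. One would like to know how best to combine them into one cut. □

**Example 1.3 (A quadratic constraint).** Let $S=\{Q\ge0\}$, where $Q$ is quadratic and $Q(0)<0$. The maximal $S$-free sets are constructed and classified in [18, 19, 20]. Already in the homogeneous case, they are parametrized by nonexpansive maps between spheres, an infinite-dimensional family. □

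### 1.2 Measuring a formula

The *depth* of a family $\mathcal L$ of CGFs on the instance $R$ is
$$\delta(\mathcal L,R):=\inf\Big\{\sum_j x_j : x\ge0,\ x\text{ satisfies (2) for all }\rho\in\mathcal L\Big\}.$$
This is the $\ell_1$-distance from the origin to the region left by the cuts. Equivalently, it is the bound they give when all reduced costs equal 1. We write $\delta(\rho,R)$ for a single CGF.

A formula chosen in advance has to be judged on a population of instances. Throughout the paper we assume:

**(A)** *The columns of $R$ are independent copies of a random vector $r$, whose law $\nu$ has mean zero and a log-concave density on $\mathbb R^q$.*

This includes all nondegenerate centered Gaussian laws and the uniform laws on centered convex bodies. The entries of a column may be dependent.

Let $D(\pi\|\nu)=\int\log\frac{d\pi}{d\nu}\,d\pi$ denote relative entropy, equal to $+\infty$ if $\pi$ has no density with respect to $\nu$. A *coupling at level* $z>0$ is a pair $(r',s)$ of integrable random vectors such that
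$$s\in S\quad\text{and}\quad \mathbb E[zr'\mid s]=s\qquad\text{almost surely}. \tag{3}$$
Its *cost* is $D(\operatorname{law}(r')\|\nu)$. Define
$$I_S(z):=\text{infimum of the costs at level }z,\qquad \zeta(L):=\inf\{z>0:I_S(z)\le L\}. \tag{4}$$

Under (A), we prove the following.

- The best depth that one CGF achieves with high probability is $(1+o(1))\,\zeta(\log n)$, uniformly in $S$, $q$ and $\nu$ (Theorem 4.1).
- A fixed library of $e^B$ CGFs achieves no more when $B+q=n^{o(1)}$. It gains at most a factor $1/\eta+o(1)$ when $B+q\le n^{1-\eta}$ (Theorem 4.2).
- The function $I_S$ is additive over independent blocks of rows. For Example 1.1 with independent entries, and Example 1.2 with independent pairs, selection therefore reduces to small convex programs, one per constraint (§§5.1, 5.2).
- In Example 1.3 with Gaussian columns, a convex quadric is asymptotically optimal among all $S$-free sets (Theorem 5.5).

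All of this rests on the nonasymptotic Theorem 3.1.

### 1.3 Earlier work and scope of the paper

Cut selection is surveyed in [12]. The closest optimality theorem is that of Basu, Conforti, Di Summa and Zambelli [4]: in the pure integer infinite group model, Gomory's function maximizes a volume criterion. Other works compare prescribed families of lattice-free cuts, on random two-row instances [5] or in the worst case [2, 6]. Parameters of a given family can also be learned from samples [8]. We know of no earlier determination of the best CGF for (1) with a general $S$.

Several ideas come from elsewhere.

- Exponential moments are a standard convex substitute for chance constraints [21].
- The link between convex functions and couplings such as (3) goes back to Strassen [24], and the method of entropy projection to Csiszár [10].
- When $S$ is a single point, Theorem 3.1 compares half-space depth with the Cramér transform. For log-concave laws, see Brazitikos and Chasapis [7].
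- Dadush, Garg, Lovett and Nikolov [11] relate subgaussian distributions on a set to the property of meeting every convex body of Gaussian measure $1/2$, up to constant dilations.

Section 2 reduces selection to a geometric problem, which Section 3 solves up to a logarithmic factor. Section 4 draws the consequences for depth, and Section 5 treats the examples. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

## 2. Escape probabilities: definitions and first results

For one CGF, $\delta(\rho,R)\ge z$ means that $z\rho(r_j)\le1$ for every $j$. Hence
$$\mathbb P\{\delta(\rho,R)\ge z\}=\big(1-\mathbb P\{zr\notin V(\rho)\}\big)^n. \tag{5}$$
We call $\mathbb P\{zr\notin V\}$ the *escape probability* of $V$. The quantity to be determined is
$$p_S(z):=\inf\{\mathbb P\{zr\notin V\}: V\text{ is }S\text{-free}\}.$$

This minimization has no evident convexity, so we compare it with a convex problem. Let $\Omega$ be the interior of the support of $zr$. It is an open convex set containing $0$, on which the density of $zr$ is positive and continuous.

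**Definition 2.1.** A convex function $h:\Omega\to\mathbb R$ is *admissible* if $h\ge0$ on $S\cap\Omega$. We set
$$Z_S(z):=\inf\{\mathbb E\,e^{h(zr)}:h\text{ admissible}\}. \tag{6}$$

Taking $h=0$ shows that $Z_S(z)\le1$.

**Lemma 2.2.** *If $h$ is admissible and $\mathbb Ee^{h(zr)}<1$, then $V=\operatorname{cl}\{h<0\}$ is $S$-free, with escape probability at most $\mathbb Ee^{h(zr)}$. Moreover,*
$$p_S(z)\le Z_S(z)\quad\text{and}\quad e^{-I_S(z)}\le Z_S(z).$$

*Proof.* Jensen's inequality gives $h(0)<0$, so $V$ is a closed convex neighborhood of $0$. Its interior is $\{h<0\}$, which misses $S$. Markov's inequality bounds the escape probability, and $p_S\le Z_S$ follows.

Now take any admissible $h$ and any coupling of finite cost $D$. Then $zr'\in\Omega$ almost surely, and hence so is its conditional mean $s$. By Jensen's inequality and the Gibbs variational inequality,
$$0\le\mathbb Eh(s)\le\mathbb Eh(zr')\le D+\log\mathbb Ee^{h(zr)}.\qquad\square$$

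**Lemma 2.3 (Scaling).** *For $t\ge1$, we have $I_S(tz)\le I_S(z)/t$. For $0<L'\le L$,*
$$0<\zeta(L)\le\zeta(L')\le\frac{L}{L'}\,\zeta(L)<\infty. \tag{7}$$

*Proof.* Take a coupling at level $z$. Using an independent coin, keep $r'$ with probability $1/t$, and otherwise replace it by an independent copy of $r$. Since $\mathbb Er=0$, the result is a coupling at level $tz$. By convexity of relative entropy, its cost is at most $1/t$ times the original cost. This proves the first claim and the two middle inequalities of (7).

Fix $s\in S$. For large $z$, the uniform law on a small ball centered at $s/z$ gives a coupling of finite cost. Thus $I_S(z)\to0$ as $z\to\infty$, and $\zeta$ is finite.

Finally, choose $a>0$ with $\mathbb Ee^{a\|r\|}<\infty$. Lemma 2.2, applied to $h(y)=a(\|y\|-\operatorname{dist}(0,S))/z$, shows that $I_S(z)\to\infty$ as $z\to0$. So $\zeta$ is positive. □

## 3. A converse to the Chernoff bound

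The convex problem (6) loses only a logarithmic factor, whatever the dimension and the shape of $S$.

**Theorem 3.1.** *Under* (A), *for every $z>0$, and with $p=p_S(z)$,*
$$p\ \le\ Z_S(z)\ =\ e^{-I_S(z)}\ \le\ C\,p\log(e/p). \tag{8}$$
*The last expression is $0$ when $p=0$.*

By rescaling $r$, we take $z=1$ in the proof. If $S\cap\Omega=\emptyset$, all terms of (8) vanish, so we exclude this case.

### 3.1 Reduction to finite problems

Choose increasing convex bodies $K_j\subset\Omega$ whose interiors cover $\Omega$. Choose increasing nonempty finite sets $F_j\subset S\cap\operatorname{int}K_j$ whose union is dense in $S\cap\Omega$. Put
$$Z_j:=\inf\Big\{\int_{K_j}e^h\,d\nu:\ h:\mathbb R^q\to\mathbb R\text{ convex},\ h\ge0\text{ on }F_j\Big\}.$$

**Lemma 3.2.** $Z_S(1)\le\sup_jZ_j$.

*Proof.* Call the supremum $Z^*$ and fix $\varepsilon>0$. Choose $h_j$ feasible for the $j$th problem, with integral at most $Z^*+\varepsilon$. Replacing $h_j$ by $\max\{h_j,\log\varepsilon\}$ increases this integral by at most $\varepsilon$.

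The convex function $e^{h_j}$ is bounded at the center of a ball by its Lebesgue average over that ball. The density of $\nu$ is bounded away from zero on compact subsets of $\Omega$. Hence the $h_j$ are uniformly bounded on each such subset.

A subsequence therefore converges locally uniformly on $\Omega$ to a convex function $h$. This function is nonnegative on every $F_j$, so it is admissible by continuity. Fatou's lemma gives $\int e^hd\nu\le Z^*+2\varepsilon$. □

From now on we fix $j$, and write $K=K_j$ and $F_j=\{s_1,\dots,s_N\}$.

### 3.2 Constructing a coupling

**Lemma 3.3.** $Z_j\le e^{-I_S(1)}$.

*Proof.* For $t>0$ and $d_1,\dots,d_N\in\mathbb R^q$, define
$$\ell_i(y)=d_i^\top(y-s_i),\qquad h=\frac1t\log\sum_ie^{t\ell_i},\qquad w_i=e^{t(\ell_i-h)}.$$
The function $h$ is convex and nonnegative on $F_j$, and the weights $w_i$ sum to 1.

The integral $W=\int_Ke^hd\nu$ is a smooth function of $(d_1,\dots,d_N)$. It is coercive because each $s_i$ is interior to $K$. At a minimizer,
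$$\int_K(y-s_i)\,w_i(y)\,e^{h(y)}\,d\nu(y)=0\qquad\text{for all }i. \tag{9}$$

Draw $r'$ from the law $1_Ke^h\nu/W$, and set $s=s_i$ with conditional probability $w_i(r')$. By (9), this is a coupling at level 1. Also by (9), $\sum_iw_i(r')\ell_i(r')$ has mean zero. Since
$$h=\sum_iw_i\ell_i-\frac1t\sum_iw_i\log w_i,$$
the cost of the coupling is
$$\mathbb Eh(r')-\log W\le\frac{\log N}{t}-\log Z_j.$$
Let $t\to\infty$. □

### 3.3 Weighting the facets of an $S$-free set

We use a standard fact [17, §5]. There is a universal $c_0\in(0,1)$ such that every log-concave density $g$ on $\mathbb R$, with mean $\mu$ and variance $\sigma^2$, satisfies
$$g\ge c_0/\sigma\quad\text{on }[\mu-c_0\sigma,\ \mu+c_0\sigma]. \tag{10}$$

The next lemma is the central step. Each facet receives its own weight. Optimizing the weights cuts a tilted measure into log-concave pieces, each with its barycenter on or beyond its facet.

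**Lemma 3.4.** *If $V$ is $S$-free with escape probability $p$, then $Z_j\le Cp\log(e/p)$.*

*Proof.* For each point of $F_j$, choose a nonconstant affine function that vanishes there and is nonpositive on $V$. Normalize these functions so that their maximum absolute value on $K$ is 1, and delete repetitions. Call the remaining functions $\ell_i$.

For weights $\beta_i\ge1$, set
$$h=\max_i\beta_i\ell_i,\qquad W=\int_Ke^hd\nu,\qquad A_i=\{y\in K:h(y)=\beta_i\ell_i(y)\}.$$
Then $W\ge Z_j$. The cells $A_i$ are convex. They overlap only in null sets, because the normalization makes the functions $\beta_i\ell_i$ distinct. Thus $W$ is differentiable in $\beta$, with
$$\frac{\partial W}{\partial\beta_i}=\int_{A_i}\ell_i\,e^h\,d\nu.$$
Each $\ell_i$ is positive on an open subset of $K$, so $W$ is coercive. Choose $\beta$ minimizing $W$. Every partial derivative is then nonnegative, and it vanishes if $\beta_i>1$.

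Consider a cell $A_i$ of positive measure. Since $h$ is affine on this convex set, the normalized restriction of $e^h\nu$ to $A_i$ is log-concave. Under that law, the value $Y$ of $h$ has a log-concave density on $\mathbb R$. Let $\sigma^2$ be its variance. We claim that, for every $u\ge1$,
$$\mathbb P\{Y<-u\}+u\,\mathbb P\{0<Y\le1\}\ge c_0^2/2. \tag{11}$$
This follows from (10) in each of three cases.

- If $\beta_i=1$, then $|Y|\le1$ and $\mathbb EY\ge0$. Hence $\mathbb P\{0<Y\le1\}\ge c_0^2$.
- If $\beta_i>1$ and $c_0\sigma\ge2u$, then $\mathbb EY=0$ and $\mathbb P\{Y<-u\}\ge c_0^2/2$.
- If $\beta_i>1$ and $c_0\sigma<2u$, then $\mathbb EY=0$ and $\mathbb P\{0<Y\le1\}\ge\min\{1,c_0\sigma\}\,c_0/\sigma\ge c_0^2/(2u)$.

Multiply (11) by $\int_{A_i}e^hd\nu$ and sum over the cells. Since $h\le0$ on $V$,
$$\frac{c_0^2}{2}\,W\le\int_{\{h<-u\}}e^hd\nu+u\int_{\{0<h\le1\}}e^hd\nu\le e^{-u}+e\,u\,p.$$
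Here $p>0$, because $h$ is positive on an open subset of $K$. Take $u=\log(e/p)$. □

*Proof of Theorem 3.1.* Lemmas 2.2, 3.2 and 3.3 give $p_S\le Z_S=e^{-I_S}$. Lemmas 3.2 and 3.4 give the upper bound for the escape probability of each $S$-free set. The function $p\mapsto p\log(e/p)$ is continuous and increasing on $[0,1]$, so the bound passes to the infimum. □

The proof of the identity $Z_S=e^{-I_S}$ did not use $0\notin S$. We may therefore apply it to the factors of a product set.

**Example 3.5 (The logarithm is needed).** Let $r+1$ be a standard exponential variable, and let $S=[t,\infty)$ with $t>0$. Then $p=p_S(1)=e^{-t-1}$. Every admissible function dominates some $\beta(y-t)$ with $\beta\ge0$. Therefore
$$Z_S(1)=\min_{0\le\beta<1}\frac{e^{-\beta(t+1)}}{1-\beta}=(t+1)e^{-t}=e\,p\log(1/p).\qquad\square$$

## 4. Optimal depth

### 4.1 One formula

**Theorem 4.1.** *Assume* (A) *and $n\ge C$, and put $\varepsilon_n=C\log\log n/\log n$.*

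(i) *There is a minimal CGF $\rho$, depending only on $S$, $\nu$ and $n$, such that $\delta(\rho,R)\ge(1-\varepsilon_n)\zeta(\log n)$ with probability at least $1-1/\log n$.*

(ii) *Every fixed CGF $\rho$ satisfies $\delta(\rho,R)\le(1+\varepsilon_n)\zeta(\log n)$ with probability at least $1-1/n$.*

*Proof.* Take $0<z<\zeta(\log n+\log\log n)$. By Theorem 3.1, some $S$-free set has escape probability at most $1/(n\log n)$. It is contained in a maximal $S$-free set, which is represented by a minimal CGF [9, Thm. 4.4, Prop. 4.3]. By (5), this CGF has depth at least $z$ with the probability stated in (i).

Next take $z>\zeta(\log n-3\log\log n)$, so that $e^{-I_S(z)}\ge(\log n)^3/n$. For $n\ge C$, (8) forces $p_S(z)\ge(\log n)/n$. By (5), any CGF reaches depth $z$ with probability at most $1/n$.

By (7), both thresholds lie within a factor $1\pm C\log\log n/\log n$ of $\zeta(\log n)$. □

### 4.2 A library of formulas

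A solver may store many formulas, inspect $R$, and then apply any or all of them. The next theorem limits what this can gain.

**Theorem 4.2.** *Assume* (A) *and fix $\eta>0$. Let $\mathcal L$ be a family of at most $e^B$ CGFs, fixed before $R$ is drawn. Suppose that $M:=B+q\le n^{1-\eta}$. Then, with probability $1-o(1)$ as $n\to\infty$,*
$$\delta(\mathcal L,R)\le(1+o(1))\,\zeta\big(\log(n/M)\big)\le(1+o(1))\,\frac{\log n}{\log(n/M)}\,\zeta(\log n).$$
*The error terms are uniform in $S$, $\nu$, $q$ and $\mathcal L$.*

*Proof.* An invertible linear change of coordinates preserves depths and $\zeta$, so we assume that $r$ has identity covariance. Put
$$m=\frac{n}{M\log^8n},\qquad\varepsilon=\frac1{\log n},\qquad z=(1+\varepsilon)\,\zeta\big(\log(n/M)-10\log\log n\big).$$
Then $e^{-I_S(z)}\ge(\log n)^2/m$, and (8) gives $p_S(z)\ge1/m$ for large $n$. By (7), it suffices to find $x\ge0$ satisfying all the cuts, with $\sum_jx_j\le(1+C\varepsilon)z$.

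*Step 1: a common weight function.* Let $\mathcal K$ be the set of measurable $k:\mathbb R^q\to[0,m]$ with $\mathbb Ek(r)=1$. For any CGF $\rho$, the event $\{z\rho(r)>1\}$ has probability at least $1/m$. Its normalized indicator $k$ lies in $\mathcal K$ and satisfies
$$z\,\mathbb E[k(r)\rho(r)]\ge1. \tag{12}$$

In fact one $k\in\mathcal K$ satisfies (12) for all $\rho\in\mathcal L$. To see this, note that the vectors $(z\mathbb E[k\rho])_{\rho\in\mathcal L}$ form a compact convex set, by weak-\* compactness of $\mathcal K$. If this set missed $[1,\infty)^{\mathcal L}$, separation would give a convex combination of members of $\mathcal L$ that violates (12) for every $k$. Such a combination is a CGF, which is a contradiction. We fix a common $k$.

*Step 2: moments.* Write each $\rho\in\mathcal L$ as $\ell+\rho_0$, with $\ell$ linear and $\rho_0\ge0$ sublinear. By (10), $\mathbb E(d^\top r)_+\ge c\|d\|$ for all $d$. Applying this to the subgradients of $\rho_0$ at $0$ shows that $\rho_0$ has Lipschitz constant at most $C\,\mathbb E\rho_0(r)$.

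We use Klartag's bound on the Poincaré constant [15], together with [13]. For a log-concave $r$ with identity covariance, they show that every 1-Lipschitz function $g$ satisfies
$$\mathbb P\big\{|g(r)-\mathbb Eg(r)|>t\sqrt{\log(2q)}\big\}\le Ce^{-ct}.$$
Each coordinate of $r$ also has tails at most $Ce^{-ct}$.

For any event $A$, we have $\mathbb E[k1_A]\le\min\{1,n\mathbb P(A)\}$. Integrating the tail bounds and using $k^2\le mk$, we obtain
$$\mathbb E[(k+\varepsilon)^2\rho_0^2]\le Cm\log^3n\,(\mathbb E\rho_0)^2,\qquad\mathbb E[k^2\|r\|^2]\le Cmq\log^2n. \tag{13}$$

*Step 3: typical instances.* Each of the following holds with probability $1-o(1)$.

(a) For all $\rho\in\mathcal L$, $\ \frac1n\sum_j(k(r_j)+\varepsilon)\rho_0(r_j)\ge\mathbb E[k\rho_0]$.

(b) We have $\frac1n\sum_jk(r_j)\le1+\varepsilon$, and the vector $y:=\mathbb E[kr]-\frac1n\sum_j(k(r_j)+\varepsilon)r_j$ has norm at most $2\varepsilon$.

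(c) The set $R[0,1/n]^n$ contains the ball of radius $c$ centered at $0$.

For (a), recall that independent copies of a nonnegative variable $Y$ satisfy
$$\mathbb P\Big\{\frac1n\sum_jY_j<\mathbb EY-t\Big\}\le\exp\Big(-\frac{nt^2}{2\,\mathbb EY^2}\Big). \tag{14}$$
The case $\rho_0=0$ is trivial. Otherwise take $t=\varepsilon\,\mathbb E\rho_0$. By (13), the failure probability for one $\rho$ is at most $\exp(-cM\log^3n)$, and a union bound applies.

Statement (b) follows from Chebyshev's inequality, (13), and $\mathbb E\|\frac1n\sum_jr_j\|^2=q/n$.

For (c), the support function of $R[0,1/n]^n$ is $d\mapsto\frac1n\sum_j(d^\top r_j)_+$. Its mean is at least $c$ on the unit sphere. By symmetrization and contraction [16, Chs. 4, 6], its largest deviation from the mean on that sphere has expectation at most $4\sqrt{q/n}=o(1)$.

*Step 4: a point satisfying every cut.* By (b) and (c), there is $v\ge0$ with $Rv=y$ and $\sum_jv_j\le C\varepsilon$. Set
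$$x_j=z\Big(\frac{k(r_j)+\varepsilon}{n}+v_j\Big).$$
Then $Rx=z\mathbb E[kr]$ and $\sum_jx_j\le(1+C\varepsilon)z$. For $\rho\in\mathcal L$, (a) and (12) give
$$\sum_j\rho(r_j)x_j=\ell(Rx)+\sum_j\rho_0(r_j)x_j\ge z\mathbb E[k\ell]+z\mathbb E[k\rho_0]\ge1.\qquad\square$$

When $B+q=n^{o(1)}$, the single cut of Theorem 4.1(i) is thus asymptotically at least as deep as the whole library.

## 5. Explicit formulas

### 5.1 Products and disjunctions

The $S$-free sets of a product can be complicated even when the factors are simple, as $\mathbb Z^q-b$ shows. The function $I_S$, however, decomposes exactly.

**Proposition 5.1.** *Let $S=T_1\times\dots\times T_N$, with closed factors, and suppose that the corresponding blocks of $r$ are independent. Then*
$$I_S(z)=\sum_iI_{T_i}(z).$$
*In* (6) *it suffices to take $h(y)=\sum_ih_i(y_i)$, with $h_i$ admissible for $T_i$.*

*Proof.* Such a sum is admissible for $S$, so $Z_S\le\prod_iZ_{T_i}$. Independent couplings for the factors form a coupling for $S$, so $I_S\le\sum_iI_{T_i}$. Since $Z=e^{-I}$ for each of these sets, both inequalities are equalities. □

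**Proposition 5.2.** *If $T$ is the union of nonempty closed convex sets $P_1,\dots,P_N$, then*
$$Z_T(z)=\inf\Big\{\mathbb E\exp\max_i\ell_i(zr):\ \ell_i\text{ affine},\ \ell_i\ge0\text{ on }P_i\Big\}.$$
*This is a finite-dimensional convex program.*

*Proof.* Each such maximum is admissible. Conversely, let $h$ be admissible.

If $P_i$ meets $\Omega$, separate the epigraph of $h$ from $P_i\times(-\infty,0]$. The separating hyperplane cannot be vertical. It gives an affine $\ell_i\le h$ that is nonnegative on $P_i$.

If $P_i$ misses $\Omega$, choose an affine function that is nonnegative on $P_i$ and negative on $\Omega$, and multiply it by $t$. As $t\to\infty$, dominated convergence shows that the objective has a limit at most $\mathbb Ee^{h(zr)}$. □

In Example 1.2, each factor is a union of two rays. When the pairs of rows are independent, an asymptotically optimal joint cut is therefore found by optimizing two affine functions for each pair, at a common level $z$.

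### 5.2 Integer rows

Let $S=\mathbb Z^q-b$, and suppose that $r$ has independent entries $\xi_1,\dots,\xi_q$. Let $f_i$ be the fractional part of $b_i$. Rows with $f_i=0$ contribute nothing to $I_S$, so we assume $0<f_i<1$.

For $\alpha_i,\beta_i>0$, define
$$h_i(t)=\max\{-\alpha_i(t+f_i),\ \beta_i(t-1+f_i)\},\qquad U=\Big\{y:\sum_ih_i(y_i)\le0\Big\}. \tag{15}$$
The set $U$ is an $S$-free cross-polytope of the type studied in [1, 6]. Its center is the point where the $h_i$ have their kinks. For $y\ne0$, the reciprocal of its gauge at $y$ is the positive root of $t\mapsto\sum_ih_i(ty_i)$. This root can be found by sorting at most $q$ breakpoints.

**Theorem 5.3.** *Under* (A) *with independent entries,*
$$e^{-I_S(z)}=\prod_{i=1}^q\ \inf_{\alpha_i,\beta_i>0}\mathbb Ee^{h_i(z\xi_i)}. \tag{16}$$
*If some $S$-free set has escape probability $p>0$, then some cross-polytope* (15) *has escape probability at most $Cp\log(e/p)$. The depth bound of Theorem 4.1*(i) *is attained by the gauge of a cross-polytope.*

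*Proof.* By Proposition 5.1, it suffices to prove (16) for one row. Letting $\alpha,\beta\to0$ shows that the infimum is at most 1. So we need only consider admissible $h$ with $\mathbb Ee^{h(z\xi)}<1$.

Such an $h$ is negative at $0$. By convexity, it is nonnegative outside $(-f,1-f)$. Apply Proposition 5.2 to the two remaining half-lines. An affine function that is nonnegative on the left half-line dominates $-\alpha(t+f)$ for some $\alpha\ge0$, and similarly on the right. A zero slope gives an objective value at least 1. This proves (16).

The other claims follow from Markov's inequality, Theorem 3.1 and the proof of Theorem 4.1(i). □

In this model, the search over all lattice-free sets thus reduces to $q$ convex problems in two variables, together with a search for the scalar $z$.

**Example 5.4 (An unbounded gain over Gomory's cuts).** Let all entries have the same fixed law, that of $\xi$, and let all $f_i$ equal a fixed $f$. Assume $q/\log n\to\infty$ and $q\le n$. Define $\tau$ by $\mathbb P\{\xi>\tau\}=f$, and put
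$$a=\mathbb E[\xi\,1_{\{\xi>\tau\}}],\qquad z^*=f(1-f)/a.$$

For one row, the pair $(\xi,\,1_{\{\xi>\tau\}}-f)$ is a coupling at level $z^*$ of cost zero. Hence $\zeta(L)\le z^*$ for all $L>0$.

Now let $0<z<z^*$. Since $-a/(1-f)<\tau<a/f$, we have $-f<z\tau<1-f$. The function
$$h(t)=(t-z\tau)_+-(1-f-z\tau)(t+f)$$
therefore has the form (15), and $\mathbb Eh(z\xi)=za-f(1-f)<0$. Thus $\mathbb Ee^{\lambda h(z\xi)}<1$ for small $\lambda>0$, and $I_S(z)$ grows at least linearly in $q$. It follows that $\zeta(\log n)\to z^*$. This depth is approached by cross-polytopes centered at $(z\tau,\dots,z\tau)$ as $z\uparrow z^*$.

Gomory's function for one row is $\max\{-t/f,\ t/(1-f)\}$, with mean $\mathbb E\xi_+/(f(1-f))$. By (14), with high probability its average over the columns is at least $1-o(1)$ times this mean in every row. A constant vector $x$ then shows that the $q$ Gomory cuts together have depth at most $(1+o(1))f(1-f)/\mathbb E\xi_+$.

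One optimal cut is therefore asymptotically deeper by a factor at least $\mathbb E\xi_+/a$. For standard Gaussian entries, this factor is $e^{\tau^2/2}$. It is about $2.27$ for $f=0.1$, about $15$ for $f=0.01$, and unbounded as $f\to0$. □

### 5.3 A quadratic constraint

Let $S=\{Q\ge0\}$, where $Q(y)=y^\top Ay+l^\top y+Q(0)$. Let $r$ be Gaussian. After a linear change of coordinates, $\nu=N(0,I)$.

Consider the following convex program, in a vector $a$ and symmetric matrices $M$ and $N$:
$$\begin{aligned}J(z):=\min\ \ &\tfrac12\big(\operatorname{tr}M-q-\log\det(M-aa^\top)\big)\\ \text{subject to}\ \ &M\succeq N\succeq aa^\top,\qquad z^2\operatorname{tr}(AN)+z\,l^\top a+Q(0)\ge0.\end{aligned} \tag{17}$$
The objective $\Phi(a,M)$ is the relative entropy, with respect to $\nu$, of the Gaussian law with mean $a$ and second moment matrix $M$. It is $+\infty$ when $M-aa^\top$ is singular. Its sublevel sets are compact, and it is finite at some feasible point because $S\neq\emptyset$. So the minimum is attained.

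**Theorem 5.5.** *For one quadratic constraint and Gaussian columns,*
$$J(z)\le I_S(z)\le J(z)+C\log(2+J(z)).$$
*Let $k$ be the density, with respect to $\nu$, of the optimal Gaussian law in* (17). *Then $h(y)=\log k(y/z)-J(z)$ is an admissible convex polynomial of degree at most two, and $\mathbb Ee^{h(zr)}=e^{-J(z)}$. For suitable $z$, the gauge of $\{h\le0\}$ has depth at least $(1-o(1))\zeta(\log n)$ with probability $1-o(1)$, uniformly in $Q$ and $q$.*

*Proof.* Rescale $S$ so that $z=1$, and write $J=J(1)$.

*Lower bound.* The function $\log k$ has degree at most two. Its expectation under any law is therefore an affine function of the moments $(a,M)$ of that law. By nonnegativity of relative entropy, this affine function lies below $\Phi$. The two agree at the optimum, so it is the tangent to $\Phi$ there.

First-order optimality now gives $\mathbb Eh\ge0$ under every law whose moments are feasible in (17) for some $N$. For $s\in S$, this includes $N(s,\Sigma)$ for every $\Sigma\succeq0$: take $N=ss^\top$. The choice $\Sigma=0$ gives $h(s)\ge0$, and arbitrarily large $\Sigma$ give $\nabla^2h\succeq0$.

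So $h$ is admissible. Clearly $\mathbb Ee^{h(r)}=e^{-J}$, and Lemma 2.2 gives $I_S(1)\ge J$.

*Upper bound.* Let $(a,M,N)$ be optimal. Draw $s$ from the Gaussian law with mean $a$ and covariance $N-aa^\top$. Obtain $r'$ by adding an independent centered Gaussian vector of covariance $M-N$. Then $r'$ has law $k\nu$, and
$$\mathbb E[r'\mid s]=s,\qquad\mathbb EQ(s)\ge0,\qquad\mathbb Eh(r')=0.$$

Suppose that $G$ is an event of positive probability, determined by $s$, on which $s\in S$. Conditioning on $G$ gives a coupling whose density is at most $k/\mathbb P(G)$. Therefore
$$I_S(1)\le J+\mathbb E[h(r')\mid G]-\log\mathbb P(G). \tag{18}$$

We use two facts about a polynomial $Y$ of degree at most two in a standard Gaussian vector. First, $\mathbb P\{Y\ge\mathbb EY\}\ge c$, by equivalence of moments [14, Ch. 5]. Second, $\mathbb E\|\nabla Y\|^2\le2\operatorname{Var}Y$, by direct computation.

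If $J=0$, then $h=0$, and $G=\{Q(s)\ge0\}$ proves the bound. If $Q\le0$ everywhere, then $s\in S$ almost surely, and we take $G$ to be the sure event.

In the remaining case, $J>0$ and $Q$ is positive somewhere. Since $h\ge0$ on $\{Q\ge0\}$, the S-lemma [23] gives $\lambda\ge0$ with $h\ge\lambda Q$ everywhere. Moreover $\lambda>0$, because $h(0)<0$ by Jensen's inequality. All inequalities in
$$0\le\lambda\,\mathbb EQ(s)\le\mathbb Eh(s)\le\mathbb Eh(r')=0$$
are then equalities. Hence, almost surely,
$$Y:=h(s)=\lambda Q(s)=\mathbb E[h(r')\mid s].$$

Take $G=\{0\le Y\le1\}$. On this event $s\in S$, and $\mathbb E[h(r')\mid G]\le1$. It remains to bound $\mathbb P(G)$ from below.

Let $t_i$ be the eigenvalues of $\Sigma=M-aa^\top$. Then $2J=\|a\|^2+\sum_i(t_i-1-\log t_i)$, so $t_i\le C(1+J)$. Using $(t-1)^2\le2\max\{t,1\}(t-1-\log t)$, we get
$$\operatorname{Var}Y\le\operatorname{Var}h(r')=\tfrac12\sum_i(t_i-1)^2+a^\top\Sigma a\le C(1+J)^2.$$

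Since $\mathbb EY=0$, both $\{Y\ge0\}$ and $\{Y\le0\}$ have probability at least $c$. Suppose $\mathbb P(G)<c/2$. Then $F=\min\{1,Y_+\}$ takes each of the values 0 and 1 with probability at least $c/2$. The Gaussian $L^1$ Poincaré inequality [22] and the Cauchy–Schwarz inequality give
$$c/2\le\mathbb E|F-\mathbb EF|\le C\,\mathbb E\|\nabla F\|\le C(1+J)\sqrt{\mathbb P(G)}.$$
In either case $\mathbb P(G)\ge c(1+J)^{-2}$, and (18) yields the upper bound.

*Depth.* Take $z$ just below $\zeta(\log n+C'\log\log n)$, where $C'$ is a large universal constant. The upper bound gives $J(z)\ge\log n+\log\log n$. Lemma 2.2, (5) and (7) complete the proof. □

Enlarging this convex quadric to a maximal $S$-free set can only strengthen the cut. By Theorem 4.1(ii), an enlargement chosen in advance improves the depth by at most a factor $1+o(1)$, with high probability.

## 6. Conclusion and perspectives

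For independent columns with a common centered log-concave density, the best depth of an instance-independent cut is governed by one convex problem, for every closed set $S$. This problem has a functional form (6), which produces the cut, and a probabilistic form (4), which certifies its asymptotic optimality.

Our comparisons are with formulas and libraries fixed in advance. We do not claim that $\zeta(\log n)$ is close to the minimum of $\sum_jx_j$ over $X(R,S)$. Nor do we claim that (6) can be solved efficiently for every $S$. Several questions remain.

**Question 1.** For integer rows with correlated entries, Theorems 3.1, 4.1 and 4.2 still apply, but the product formula (16) is not available. Is there an explicit asymptotically optimal family?

**Question 2.** Actual tableaux are often sparse, and their reduced costs are unequal. Log-concavity enters Lemma 3.4 through the one-dimensional estimate (11). Which sparse or heavy-tailed models satisfy a substitute for it?

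**Question 3.** Is there an analogue of Theorem 3.1 for the subadditive functions that arise when the variables $x_j$ are integer?

**Question 4.** For which polynomial constraints, beyond a single quadratic, do convex polynomials of bounded degree nearly attain the infimum in (6)?
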